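# Sensitivity of the water tank problem: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elastic membrane, constrained by an obstacle, holds a prescribed volume of water. We give a short, self-contained proof of the theorem of Bonnans, Bessi Fourati and Smaoui on perturbations of this volume. The minimal energy always has one-sided derivatives. If the minimizer with the relevant extremal height of water is unique and satisfies the second-order sufficient condition, the energy has a one-sided second-order expansion, and the difference quotients of minimizers accumulate strongly at solutions of a subproblem. We keep the depth of water as an unknown, so that the energy is quadratic, and we deduce both existence and Lipschitz stability from one lemma on quadratic forms. The proof applies to any bounded open set, in any dimension.

**Résumé**

Nous donnons une preuve courte du théorème de sensibilité de Bonnans, Bessi Fourati et Smaoui pour une membrane chargée d'eau en présence d'un obstacle. Les conclusions du second ordre supposent que la solution de hauteur extrémale est unique et vérifie la condition suffisante du second ordre. En gardant la profondeur d'eau comme inconnue, on obtient une énergie quadratique, et un même lemme fournit l'existence et la stabilité lipschitzienne.

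*Keywords:* Obstacle problem; Sensitivity analysis; Nonconvex quadratic programming; Finsler's lemma

## 1. Introduction

Let $\Omega$ be a nonempty bounded open subset of $\mathbb R^n$, $n\ge1$, and let $f\in L^2(\Omega)$. A measurable obstacle $\Phi:\Omega\to\mathbb R\cup\{+\infty\}$ defines the closed convex set

$$K:=\{v\in H_0^1(\Omega);\ v\le\Phi\text{ a.e.}\},\tag{1}$$

which we assume to be nonempty. When a volume $L>0$ of water rests on a membrane with downward displacement $v$, the *height* $h=h(v,L)$ of its surface is given by

$$\int_\Omega(v-h)_+=L.\tag{2}$$

This equation has exactly one root: its left-hand side is continuous in $h$, goes from $+\infty$ to $0$, and decreases strictly as long as it is positive. With this value of $h$, the water tank problem is

$$\operatorname*{Min}_{v\in K}\ F(v,L):=\frac12\int_\Omega|\nabla v|^2-\frac12\int_\Omega(v-h)_+^2-\int_\Omega fv-hL.\tag{$\mathrm P_L$}$$

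Bonnans, Bessi Fourati and Smaoui [2] introduced this nonconvex problem, for a connected Lipschitz domain and $n\le2$. Their main result, [2, Theorem 8.1], describes how its value and solutions depend on $L$.

For the classical obstacle problem, sensitivity analysis goes back to Mignot [11] and Haraux [8]. It rests on polyhedricity, a property surveyed by Wachsmuth [12]. The method of matching upper and lower estimates of the value, used in [2] and here, is developed in Bonnans and Shapiro [3]. Levy [10] and Christof and Wachsmuth [4] work with the variational inequality instead. The argument of [4] is elementary, but it takes as a hypothesis the Lipschitz estimate that has to be proved here. The only earlier proof of the water tank theorem that we know is the one in [2].

The difficulty in [2] is that $F$ is not twice differentiable. That proof establishes Lipschitz continuity and Fréchet directional differentiability of the height (Lemma 2.2), and an interpolation inequality in $H^1(\Omega)$ (Lemma 3.1). It then derives pseudo-Taylor expansions through $L^4(\Omega)$ (Lemmas 7.1 and 7.2, and formula (47)), and a quadratic growth theorem (Theorem 7.5).

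The proof below needs none of these results. We keep the depth of water as an independent unknown. This formulation appears in [2, Section 10], where it serves only to design an algorithm; a similar unknown was used for the plasma problem by Berestycki and Brézis [1]. Our contribution is to carry out the sensitivity analysis in these variables, which brings three simplifications.

- The energy is quadratic, so its Taylor expansion is an identity. The cost $F$ and the nonsmooth second-order term of [2] both come from the same completion of a square.
- Multiplying the depth by a constant gives the first-order expansion.
- One lemma on quadratic forms, applied to two cones, gives both coercivity and the Lipschitz estimate.

We obtain all the conclusions of [2, Theorem 8.1] in Theorem 5.1, with no condition on $n$ or on $\partial\Omega$. Besides elementary Hilbert space theory, we use two standard facts: the injection $H_0^1(\Omega)\subset L^2(\Omega)$ is compact, and $v\mapsto|v|$ maps $H_0^1(\Omega)$ into itself and preserves $\int_\Omega|\nabla v|^2$ (see [7, Chapter 7]). The second fact implies that $v\mapsto v_+$ is continuous in $H_0^1(\Omega)$, because weak convergence with convergence of norms is strong.

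## 2. Setting and quadratic formulation

We write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the scalar product and norm of $L^2(\Omega)$, and $\operatorname{val}(L)$ and $S(\mathrm P_L)$ for the value and set of solutions of $(\mathrm P_L)$. Let $X:=H_0^1(\Omega)\times L^2(\Omega)$. For $x=[v,g]\in X$, set $\|x\|^2:=\|\nabla v\|_2^2+\|g\|_2^2$ and

$$q(x):=\|x\|^2-2(v,g),\qquad m(x):=\int_\Omega g,\qquad \mathcal F(x):=\tfrac12q(x)-(f,v).$$

We also write $q(v,g)$ and $\mathcal F(v,g)$. The admissible pairs form the closed convex sets

$$A:=K\times L^2(\Omega)_+,\qquad A_L:=\{x\in A;\ m(x)=L\}.$$

**Lemma 2.1.** *Let $D\subset L^2(\Omega)$ be a closed convex cone, $v\in H_0^1(\Omega)$ and $h\in\mathbb R$. Let $\gamma$ be the projection of $v-h$ onto $D$, and $\mu:=\int_\Omega\gamma$. Then $\gamma$ is the unique minimizer of $q(v,\cdot)$ over $\{g\in D;\ \int_\Omega g=\mu\}$, and*

$$(v-\gamma,\gamma)=h\mu,\qquad q(v,\gamma)=\|\nabla v\|_2^2-\|\gamma\|_2^2-2h\mu.$$

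**Proof.** On this set, $q(v,g)$ and $\|g-(v-h)\|_2^2$ differ by a constant, which proves the first claim. Since $D$ is a cone, $(v-h-\gamma,\gamma)=0$. Both identities follow. $\square$

Take $D=L^2(\Omega)_+$ and $h=h(v,L)$. We recover the observation of [2, Lemma 10.1] that

$$F(v,L)=\min\Big\{\mathcal F(v,g);\ g\ge0,\ \int_\Omega g=L\Big\},\tag{3}$$

the minimum being attained only at the depth $g=(v-h(v,L))_+$.

Call the minimizers of $\mathcal F$ over $A_L$ *optimal pairs* for $L$. By (3), they are the solutions of $(\mathrm P_L)$ together with their depths. By the lemma, the height of such a pair is

$$h=(v-g,g)/L,\tag{4}$$

a continuous expression in $v$, $g$ and $L$.

## 3. Existence and stability of solutions

By compactness of the injection, the term $(v,g)$ is sequentially weakly continuous on $X$. Hence

$$x_k\rightharpoonup x\quad\Longrightarrow\quad q(x_k)=q(x)+\|x_k-x\|^2+o(1).\tag{5}$$

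In particular, $q$ is a Legendre form in the sense of Hestenes [9]. The next statement is a version for cones of Finsler's lemma [6], with the classical proof.

**Lemma 3.1.** *Let $T\subset X$ be a closed convex cone, and let $B:X\to\mathbb R^j$ be linear and continuous. If $q(x)>0$ for all nonzero $x\in T\cap\ker B$, then there exists $M>0$ such that*

$$\|x\|^2/M\le q(x)+M|Bx|^2\qquad\text{for all }x\in T.$$

**Proof.** Otherwise there are unit vectors $x_k\in T$ with $q(x_k)+k|Bx_k|^2<1/k$. We may assume that $x_k\rightharpoonup x\in T$. As $q(x_k)$ is bounded, $Bx=0$, and so $q(x)\ge0$. By (5), $q(x)+\|x_k-x\|^2\le o(1)$. Thus $q(x)=0$ and $\|x\|=1$, a contradiction. $\square$

**Proposition 3.2.** *Optimal pairs exist for every $L>0$. If $L_k\to L>0$ and $x_k$ is optimal for $L_k$, then $(x_k)$ is relatively compact in $X$, and its limit points are optimal for $L$.*

**Proof.** Lemma 3.1 applies to $T=H_0^1(\Omega)\times L^2(\Omega)_+$ and $B=m$, because a nonnegative function with zero integral vanishes. Hence, with constants independent of $L$,

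$$2\mathcal F(x)\ge\|x\|^2/M-c\|x\|-ML^2\qquad\text{for all }x\in A_L.\tag{6}$$

By (5), $\mathcal F$ is sequentially weakly lower semicontinuous. It therefore has a minimizer $[v,g]$ over the nonempty closed convex set $A_L$.

Next, $\mathcal F(x_k)\le\mathcal F(v,L_kg/L)=\operatorname{val}(L)+o(1)$, so $(x_k)$ is bounded by (6). If a subsequence converges weakly to $x$, then $x\in A_L$, and (5) gives

$$\mathcal F(x)+\tfrac12\|x_k-x\|^2\le\operatorname{val}(L)+o(1).$$

Since $\mathcal F(x)\ge\operatorname{val}(L)$, the pair $x$ is optimal and the convergence is strong. $\square$

Taking $L_k=L$, we see that the optimal pairs for $L$ form a compact set. By (4), their heights have a maximum $h_+$ and a minimum $h_-$. We denote by $S_\pm(\mathrm P_L)$ the set of solutions with height $h_\pm$.

## 4. Optimality conditions; critical directions

Fix an optimal pair $\bar x=[\bar v,\bar g]$ for $L$, with height $\bar h$. For $d=[z,y]\in X$, define

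$$\Lambda z:=\int_\Omega\nabla\bar v\cdot\nabla z-(f+\bar g,z),\qquad p(d):=\Lambda z+\big((\bar h-\bar v)_+,y\big).$$

Expanding the quadratic function $\mathcal F$, and using $\bar g-\bar v=(\bar h-\bar v)_+-\bar h$, we get the identity

$$\mathcal F(\bar x+d)=\operatorname{val}(L)-\bar h\,m(d)+p(d)+\tfrac12q(d).\tag{7}$$

The choice $d=[0,\ell\bar g/L]$, for which $p(d)=0$, gives

$$\operatorname{val}(L+\ell)\le\operatorname{val}(L)-\bar h\ell+\frac{\|\bar g\|_2^2}{2L^2}\,\ell^2\qquad\text{for all }\ell>-L.\tag{8}$$

Let $\mathcal R$ be the cone of all $z$ such that $\bar v+tz\in K$ for small $t>0$. Its closure is the tangent cone $T_K(\bar v)$. Since $\bar v$ minimizes $\mathcal F(\cdot,\bar g)$ over $K$, we have $\Lambda\ge0$ on $T_K(\bar v)$. Introduce the closed convex cones

$$\begin{aligned}
C&:=\{z\in T_K(\bar v);\ \Lambda z=0\}\quad\text{(the critical cone)},\\
D&:=\{y\in L^2(\Omega);\ y\ge0\text{ on }\{\bar v=\bar h\},\ y=0\text{ on }\{\bar v<\bar h\}\},\\
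T&:=T_K(\bar v)\times\{y\in L^2(\Omega);\ y\ge0\text{ on }\{\bar v\le\bar h\}\},
\end{aligned}$$

where pointwise relations hold a.e. The depth $\bar g$ vanishes on $\{\bar v\le\bar h\}$, and both terms of $p$ are nonnegative on $T$. Therefore

$$A-\bar x\subset T,\qquad p\ge0\text{ on }T,\qquad T\cap\ker p=C\times D.\tag{9}$$

A direction $d$ is *feasible* if $\bar x+td\in A$ for small $t>0$. The following polyhedricity property is proved by a variant of the truncation argument of Mignot [11] and Haraux [8].

**Lemma 4.1.** *The feasible directions belonging to $C\times D$ are dense in $C\times D$.*

**Proof.** If $w\in\mathcal R$, then every $u\in H_0^1(\Omega)$ with $u\le w_+$ belongs to $\mathcal R$, since $\bar v+tu\le\max(\bar v,\bar v+tw)$.

Given $[z,y]\in C\times D$, choose $w_k\in\mathcal R$ converging to $z$, and set

$$z_k:=\min(z,(w_k)_+),\qquad y_k:=\max(y,-k\bar g).$$

Then $z_k\in\mathcal R$ and $z_k\to\min(z,z_+)=z$. For all $j$ and $k$ we have $z_k-z_j\le(w_k)_+$, because $z_k=z_j$ where $z\le0$, and $z_j\ge0$ elsewhere. Hence $z_k-z_j\in\mathcal R$ and $\Lambda z_k\ge\Lambda z_j$. By symmetry, $\Lambda z_k$ is independent of $k$, so it equals its limit $\Lambda z=0$. Thus $z_k\in C$.

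On $\{\bar g=0\}=\{\bar v\le\bar h\}$ we have $y_k=y$. Hence $y_k\in D$ and $y_k\to y$ a.e. The convergence holds in $L^2(\Omega)$ since $|y_k|\le|y|$. Finally, $\bar g+ty_k\ge0$ for $0<t\le1/k$. $\square$

## 5. Sensitivity analysis

We keep the notation of Section 4. Given $z\in H_0^1(\Omega)$, set

$$\varphi(a):=\int_{\{\bar v=\bar h\}}(z-a)_++\int_{\{\bar v>\bar h\}}(z-a).$$

Since $\{\bar v>\bar h\}$ has positive measure, $\varphi$ is a decreasing bijection of $\mathbb R$. For $\ell\in\mathbb R$, let $\delta h$ be the root of $\varphi(\delta h)=\ell$. The subproblem of [2] at $\bar v$ is

$$\operatorname*{Min}_{z\in C}\ Q(z,\ell):=\|\nabla z\|_2^2-\int_{\{\bar v=\bar h\}}(z-\delta h)_+^2-\int_{\{\bar v>\bar h\}}(z-\delta h)^2-2\ell\,\delta h,\tag{$\mathrm{SP}_\ell$}$$

and the *second-order sufficient condition* is

$$Q(z,0)>0\qquad\text{for all }z\in C\setminus\{0\}.\tag{10}$$

The projection of a function $u$ onto $D$ equals $u$ on $\{\bar v>\bar h\}$, $u_+$ on $\{\bar v=\bar h\}$, and $0$ elsewhere. So Lemma 2.1, applied to $z$ and $\delta h$, gives

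$$Q(z,\ell)=\min\Big\{q(z,y);\ y\in D,\ \int_\Omega y=\ell\Big\}.\tag{11}$$

**Theorem 5.1.** *Fix $L>0$ and a sign $s=\pm1$. Let $\ell\to0$ with sign $s$, and let $v_\ell$ be any element of $S(\mathrm P_{L+\ell})$.*

(i) *The family $v_\ell$ is bounded in $H_0^1(\Omega)$. Its weakly convergent subsequences converge strongly, to elements of $S_s(\mathrm P_L)$, and*

$$\operatorname{val}(L+\ell)=\operatorname{val}(L)-h_s\ell+o(\ell).\tag{12}$$

(ii) *Suppose that $S_s(\mathrm P_L)=\{\bar v\}$ and that (10) holds at $\bar v$. Then $\|v_\ell-\bar v\|_{H_0^1(\Omega)}=O(|\ell|)$, and*

$$\operatorname{val}(L+\ell)=\operatorname{val}(L)-h_s\ell+\tfrac12\operatorname{val}(\mathrm{SP}_s)\,\ell^2+o(\ell^2).\tag{13}$$

*Every weakly convergent subsequence of $(v_\ell-\bar v)/|\ell|$ converges strongly in $H_0^1(\Omega)$, to a solution of $(\mathrm{SP}_s)$. If $\bar z$ is the only solution of $(\mathrm{SP}_s)$, then*

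$$v_\ell=\bar v+|\ell|\bar z+o(\ell).\tag{14}$$

**Proof.** It suffices to argue along an arbitrary sequence $\ell_k=st_k$ with $t_k\downarrow0$. Let $x_k$ be the optimal pair associated with $v_{\ell_k}$, and $h_k$ its height. By Proposition 3.2, $(x_k)$ is relatively compact and its limit points are optimal for $L$.

(i) We compare the two problems in both directions, as in Danskin [5]. Apply (8) at $x_k$ with increment $-\ell_k$, and at an optimal pair for $L$ of height $h_s$ with increment $\ell_k$. For some constant $c$, this gives

$$-h_k\ell_k-c\ell_k^2\le\operatorname{val}(L+\ell_k)-\operatorname{val}(L)\le-h_s\ell_k+c\ell_k^2.\tag{15}$$

Hence $sh_k\ge sh_s-2ct_k$. By (4), the height $h$ of any limit point of $(x_k)$ satisfies $sh\ge sh_s$, and so $h=h_s$ by the definition of $h_s$. Relative compactness now gives the assertions on $v_\ell$, as well as $h_k\to h_s$. Then (15) implies (12).

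(ii) Let $\bar x$ be the optimal pair associated with $\bar v$. Then $\bar h=h_s$, and $x_k\to\bar x$ by (i). By (11),

$$\sigma:=\operatorname{val}(\mathrm{SP}_s)=\inf\{q(d);\ d\in C\times D,\ m(d)=s\},$$

and $\sigma<+\infty$ since $0\in C$. The quotients $d_k:=(x_k-\bar x)/t_k$ belong to $T$ and satisfy $m(d_k)=s$. Identity (7) reads

$$\Delta_k:=\frac{2}{t_k^2}\big(\operatorname{val}(L+\ell_k)-\operatorname{val}(L)+\bar h\ell_k\big)=q(d_k)+\frac{2p(d_k)}{t_k}.\tag{16}$$

*Upper estimate.* Let $d\in C\times D$ with $m(d)=s$. If $d$ is feasible, then $\bar x+t_kd\in A_{L+\ell_k}$ for large $k$, and (7) gives $\Delta_k\le q(d)$. In general, $d$ is a limit of feasible directions in $C\times D$, by Lemma 4.1. After multiplication by positive factors tending to $1$, these directions satisfy $m=s$. Since $q$ is continuous,

$$\limsup_k\Delta_k\le\sigma.\tag{17}$$

*Lipschitz estimate.* Let $d=[z,y]\in C\times D$ be nonzero, with $m(d)=0$. If $z\ne0$, then $q(d)\ge Q(z,0)>0$ by (11) and (10). If $z=0$, then $q(d)=\|y\|_2^2>0$. In view of (9), Lemma 3.1 applies to $T$ and $B=(p,m)$.

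We have $p(d_k)\ge0$ and $t_kp(d_k)=p(x_k-\bar x)\to0$. Hence $Mp(d_k)^2\le2p(d_k)/t_k$ for large $k$, and

$$\|d_k\|^2/M\le q(d_k)+Mp(d_k)^2+M\le\Delta_k+M.$$

By (17), $(d_k)$ is bounded. This is the estimate $O(|\ell|)$.

*Passage to the limit.* Since $(d_k)$ is bounded, (16) and (17) give $0\le p(d_k)\le O(t_k)$. If a subsequence of $(d_k)$ converges weakly to $d=[z,y]$, then $d\in T\cap\ker p=C\times D$ and $m(d)=s$, so $q(d)\ge\sigma$. Along this subsequence, by (5) and (16),

$$q(d)+\|d_k-d\|^2\le\Delta_k+o(1).$$

Comparison with (17) shows that $q(d)=\sigma$, that $d_k\to d$ strongly, and that $\Delta_k\to\sigma$. In particular $\sigma$ is finite. Moreover $Q(z,s)\le q(d)=\sigma$, so $z$ solves $(\mathrm{SP}_s)$.

Every subsequence of $(d_k)$ has a further subsequence of this kind. This proves (13), the assertion on difference quotients, and (14). $\square$

**Remark 5.2.** In [2], the critical cone is written with $D_vF(\bar v,L)$ in place of $\Lambda$, and $\delta h$ is also described as a directional derivative of the height. Our proof uses neither interpretation. We check both, to confirm that the two statements concern the same objects.

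(a) By (3), the depth $g$ associated with $\bar v+z$ and $L$ is the $L^2$ projection of $\bar v+z$ onto $\{g\ge0;\ \int_\Omega g=L\}$. Hence $\|g-\bar g\|_2\le\|z\|_2$. Using (7) with $d=[z,g-\bar g]$ and with $d=[z,0]$, we get

$$-\|z\|_2^2\le F(\bar v+z,L)-F(\bar v,L)-\Lambda z\le\tfrac12\|\nabla z\|_2^2.$$

So $\Lambda=D_vF(\bar v,L)$.

(b) By dominated convergence, $\int_\Omega(\bar v+tz-\bar h-ta)_+=L+t\varphi(a)+o(t)$ as $t\downarrow0$. If $a<\delta h<b$, then $\varphi(a)>\ell>\varphi(b)$. By (2), for small $t>0$,

$$\bar h+ta<h(\bar v+tz,L+t\ell)<\bar h+tb.$$

So $\delta h$ is the derivative of the height in the direction $(z,\ell)$.

Finally, the difference quotient is printed with denominator $\ell$ in [2, Theorem 8.1]. For $\ell<0$ it must be read with $|\ell|$, in agreement with formula (53) of that paper.
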